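# Instance-optimal Sample Complexity for Constrained Markov Decision Processes: Breaking the $1/\varepsilon^2$ Barrier with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn a $\gamma$-discounted constrained Markov decision process (CMDP) when the returned policy must be feasible and $\varepsilon$-optimal with probability $1-\delta$. We prove that the optimal instance-dependent answer is $\Theta(\varepsilon^{-2/\kappa}\log(1/\delta))$, where $\kappa$ is an integer determined by the instance. One algorithm attains this rate, without prior knowledge, on all non-degenerate instances with a binding constraint, and on degenerate instances under a mild noise condition. When a noisy constraint binds, stationary policies and their mixtures cannot beat $\varepsilon^{-2}$. Policies that react to their own realized costs do far better: for almost every strictly feasible model with a binding constraint, $\kappa=\exp(\Theta(1/\sqrt{1-\gamma}))$ as $\gamma\to1$. For long horizons this gives sample sizes independent of $\varepsilon$ down to doubly exponentially small accuracy, as well as logarithmic online regret and violation without cancellation between episodes. The main ingredients are: i) a measure of instance hardness based on orders of vanishing, ii) a Schwarz lemma for value functions, and iii) a construction of policies whose constraint values are insensitive to the model to very high order.

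**Key words:** Constrained MDP, Reinforcement Learning, Instance-dependent Bound, History-dependent Policy

## 1 Introduction

Many sequential decision problems in inventory control, revenue management and robotics ask for a high reward subject to limits on resource use or risk. The constrained Markov decision process (Altman 1999) is the standard model for them. When the model is unknown, a basic question is how many samples it takes to find a policy that meets the constraints and is $\varepsilon$-optimal. In the worst case the answer scales as $1/\varepsilon^2$ (Vaswani et al. 2022, Wei et al. 2025, Liu et al. 2026).

For a fixed MDP without constraints, the worst case is misleading. Once $\varepsilon$ falls below the action gaps, the number of samples stops growing. Constraints appear to destroy this phenomenon, because the optimal policy randomizes with probabilities that move with the unknown parameters.

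Jiang and Ye (2024) raised the problem of finding the optimal instance-dependent guarantees for CMDPs, and gave a bound of $\tilde O(1/\varepsilon)$. Their bound concerns the reward and costs averaged over the training data. An overspending policy from one training run can therefore offset an underspending policy from another. We determine the instance-dependent complexity when the policy actually returned must be good with high probability.

### 1.1 Main Results and Contributions

We work in the tabular setting with a generative model and write $H=1/(1-\gamma)$. Our main result is that the optimal sample complexity of an instance is
$$\Theta\big(\varepsilon^{-2/\kappa}\log(1/\delta)\big),\qquad\text{where typically }\ \kappa=e^{\Theta(\sqrt H)}\ \text{ as } H\to\infty .$$
To our knowledge, no high-probability bound better than $\varepsilon^{-2}$ was known for a CMDP with a noisy binding constraint.

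First, we identify the measure of hardness. The *order* $\kappa$ is the largest integer such that a single policy has error $O(d^\kappa)$ on all models at distance $d$ from the instance. Theorem 1 proves upper and lower bounds in terms of $\kappa$ that match without logarithmic losses. The upper bound gives exact feasibility. The lower bound holds even if a violation of $\varepsilon$ is allowed and the learner is told a small neighborhood containing the instance.

Second, we show that memory is necessary. A known CMDP always has a stationary optimal policy. Yet a learner that returns stationary policies, Markov policies or their mixtures needs $\Omega(\varepsilon^{-2}\log(1/\delta))$ samples at every noisy instance with a binding constraint (Theorem 2). In particular, the bound of Jiang and Ye cannot hold with high probability uniformly near such an instance.

Third, we determine how large the order is. At every non-degenerate instance with a binding constraint, $\kappa\le2e^{7\sqrt H}$ (Theorem 3). Conversely, if the average-reward linear program (LP) is non-degenerate, then $\kappa\ge e^{\Omega(\sqrt H)}$ once $H$ exceeds a polynomial in the instance parameters (Theorem 4). Thus a longer horizon makes the dependence on $\varepsilon$ *better*. A number of samples independent of both $\varepsilon$ and $H$ suffices for every $\varepsilon\ge\exp(-e^{\Omega(\sqrt H)})$.

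The algorithm behind these results searches over policies and is not computationally efficient. We therefore also give a simple polynomial-time algorithm, which moves the resolving heuristic from training into the deployed policy. It reaches error $e^{-\Omega(H)}$ from $O(\log(1/\delta))$ samples (Theorem 5).

**Extension to the online setting.** Without a generative model, we consider regret and violation counted with no cancellation between episodes. Under the hypotheses of Theorem 4, both are $O(\log N)$ over $N$ episodes. Learners that play Markov policies suffer $\Omega(\sqrt N)$ near every noisy instance with a binding constraint (Theorem 6).

### 1.2 Further Related Work

Instance-dependent sample complexity without constraints is studied by Zanette et al. (2019), Wagenmaker et al. (2022) and Al-Marjani et al. (2023). Describing a CMDP through an optimal LP basis follows Jiang and Ye (2024). Cancellation-free regret for CMDPs is studied by Efroni et al. (2020) and Müller et al. (2024), with bounds of order $\sqrt N$ or larger. Gangrade et al. (2024) show that regret and violation of this kind cannot both be polylogarithmic in safe linear bandits. Zuo et al. (2026) give instance-dependent regret bounds for a different, step-wise, notion of constraint.

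Policies that react to accumulated costs are not new. They appear in average-reward control (Ross 1989, Altman and Shwartz 1991), in resolving heuristics (Jasin and Kumar 2012), and in state augmentation (Calvo-Fullana et al. 2021, Sootla et al. 2022). Our contribution is to show that they change the exponent of the sample complexity, and to determine by how much.

Our construction is related to Bernoulli factories (Nacu and Peres 2005) and to higher-order orthogonality (Mackey et al. 2018). It uses the Poisson estimator (Beskos et al. 2006) and a weighted polynomial inequality of the type proved by Nevai and Totik (1986).

### 1.3 Roadmap

Section 2 states the problem. Section 3 gives the LP reformulation and defines the order. Sections 4 and 5 present the estimates and the algorithms. Section 6 contains the main theorems, and Section 7 treats online learning. All proofs are in the appendices.

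## 2 Preliminaries

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, and let $\mathcal X=\mathcal S\times\mathcal A$. Playing a pair $x\in\mathcal X$ produces an outcome
$$o=(r,c_1,\dots,c_K,s')\in\mathcal O=\{0,1\}^{K+1}\times\mathcal S,$$
consisting of a reward, $K$ costs and the next state. A *model* is a family $\theta=(\theta_x)_{x\in\mathcal X}$ of distributions on $\mathcal O$. The model is unknown. The discount factor $\gamma\in(0,1)$, the initial distribution $\mu$ and the budgets $\alpha\in[0,1]^K$ are known. Observations in $[0,1]$ can be rounded at random to $\{0,1\}$ without changing their means, so our upper bounds also cover them.

A *policy* maps the observed history to a distribution over actions. Policies form a compact set in the product topology. We freely use private randomness, such as mixing two policies. Conditioning on the history turns such a rule into a policy that behaves identically in every model. Define
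$$V_r^\theta(\pi)=(1-\gamma)\,\mathbb E^\pi_\theta\sum_{t\ge0}\gamma^tr_t,\qquad V_k^\theta(\pi)=(1-\gamma)\,\mathbb E^\pi_\theta\sum_{t\ge0}\gamma^tc_{k,t}.$$
A policy is *feasible* if $V_k^\theta(\pi)\le\alpha_k$ for all $k$. A model is *strictly feasible* if some policy satisfies all these inequalities strictly. Let $V^*(\theta)$ be the largest reward of a feasible policy, and set
$$\mathrm{err}(\pi,\theta)=\max\Big\{V^*(\theta)-V_r^\theta(\pi),\ \max_k\big(V_k^\theta(\pi)-\alpha_k\big)\Big\}\in[0,1].$$
If $\theta$ has no feasible policy, we set $\mathrm{err}(\pi,\theta)=1$.

A learner adaptively queries pairs $x$ and receives independent draws from $\theta_x$. After $\tau$ queries it stops and returns a policy $\hat\pi$. It is *$(\varepsilon,\delta)$-correct at $\theta$* if
$$\mathbb P_\theta\big(\tau<\infty,\ \mathrm{err}(\hat\pi,\theta)>\varepsilon\big)\le\delta .$$
Its sample complexity at $\theta$ is $\mathbb E_\theta\tau$. The returned policy has no further access to the generative model, and it is evaluated from its first step. Throughout, $\varepsilon\in(0,1)$ and $\delta\in(0,1/10]$.

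### 2.1 Notations

We write $|\cdot|$ for the maximum norm. For distributions $p,p'$ on $\mathcal O$, let $\angle(p,p')$ be the angle between the unit vectors $\sqrt p$ and $\sqrt{p'}$. We use the metric
$$d(\theta,\theta')=\max_x\angle(\theta_x,\theta'_x).$$
It is at most a right angle, so $d<1.6$, and it dominates the total variation distance at each pair.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the instance. The symbol $\mathrm{poly}$ denotes a quantity bounded by a universal polynomial in $|\mathcal X|$, $K$ and $1/\Delta$, where $\Delta$ is the gap defined below. It may change from line to line.

## 3 Problem Reformulation and Overview of Our Approach

The occupancy measure of a policy is $q_x=(1-\gamma)\sum_t\gamma^t\,\mathbb P(x_t=x)$. Let $\bar r$, $C$ and $P$ be the mean rewards, mean costs and transition probabilities of the model. Fix a state $s_\circ$, and abbreviate as $Bq=b$ the equations
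$$\sum_xq_x=1,\qquad\sum_aq_{s,a}-\gamma\sum_xP(s|x)q_x=(1-\gamma)\mu(s)\quad(s\ne s_\circ).$$
Their nonnegative solutions are exactly the occupancy measures, and each is realized by a stationary policy (Altman 1999). Hence
$$V^*(\theta)=\max\{\bar r^\top q:\ Cq\le\alpha,\ Bq=b,\ q\ge0\}.\tag{1}$$
This LP also makes sense at $\gamma=1$, where it is the average-reward LP.

Let $(y,z)$ be an optimal dual solution, with reduced costs $\mathrm{rc}=C^\top y+B^\top z-\bar r\ge0$. Every policy, with occupancy measure $q$, satisfies
$$V^*(\theta)-V_r^\theta(\pi)=\sum_x\mathrm{rc}_x\,q_x+\sum_ky_k\big(\alpha_k-V_k^\theta(\pi)\big).\tag{2}$$
We say that $\theta$ *has a binding constraint* if some optimal $y$ is nonzero.

**Definition 1.** The LP (1) is *non-degenerate* if there are $\mathcal I\subset\mathcal X$ and $\mathcal J\subset[K]$ for which
$$A=\begin{bmatrix}C(\mathcal J,\mathcal I)\\B(:,\mathcal I)\end{bmatrix}$$
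is square and nonsingular, and for which the associated basic solutions $q^*$ and $(y,z)$ make the following numbers positive:

- $q^*_x$ for $x\in\mathcal I$, and $\mathrm{rc}_x$ for $x\notin\mathcal I$;
- $y_k$ for $k\in\mathcal J$, and $\alpha_k-(Cq^*)_k$ for $k\notin\mathcal J$.

The *gap* $\Delta$ is the minimum of these numbers, $\sigma_{\min}(A)$ and $1$.

**Definition 2.** An instance is *noisy* if it is strictly feasible, $\mu$ has full support, and for each $x$ and each of the $K+1$ bits there are two outcomes of positive probability under $\theta_x$ that differ only in that bit. An instance is *regular* if it is non-degenerate or noisy.

For a non-degenerate instance, define the *residual* of a policy in a model $\theta'$ by
$$F_\pi(\theta')=\Big(\big(V_k^{\theta'}(\pi)-\alpha_k\big)_{k\in\mathcal J},\ \sum_{x\notin\mathcal I}q_x\Big),$$
where $q$ is the occupancy measure of $\pi$ in $\theta'$. The residual is equivalent to the error.

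**Lemma 1.** *Suppose that (1) is non-degenerate with gap $\Delta$. Then it is strictly feasible, and there is $L=\mathrm{poly}$ with two properties.*

*(a) Changing each entry of the LP data by at most $1/L$ preserves non-degeneracy, with the same basis and gap at least $\Delta/2$.*

*(b) If $\gamma<1$ and $d(\theta,\theta')\le1/L$, then every policy satisfies*
$$\mathrm{err}(\pi,\theta')\le\|q-q^*(\theta')\|_1\le L\,|F_\pi(\theta')|\le L^2\,\mathrm{err}(\pi,\theta').$$

### 3.1 Characterization of Instance Hardness

After $n$ samples per pair, the model is known to within a distance of about $n^{-1/2}$. What matters is how well one policy can serve all models in such a ball.

**Definition 3.** The *order* $\kappa(\theta)$ is the supremum of the integers $p$ for which some policy $\pi$ satisfies
$$\mathrm{err}(\pi,\theta')=O\big(d(\theta,\theta')^p\big)\quad\text{as }\theta'\to\theta .$$

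**Example 1.** There is one state. Working earns $1$ and has a Bernoulli$(p)$ cost. Resting earns and costs nothing. Let $\gamma=3/4$ and $\alpha=1/3$, so that $V^*=1/(3p)$ for $p\ge1/3$. The stationary policy that is optimal at $p=2/3$ has error of order $|p-2/3|$ nearby.

Consider instead the following policy. Work once; if a cost was incurred, rest forever, and otherwise work forever. Its cost is
$$\tfrac14p+\tfrac34(1-p)p=\tfrac13-\tfrac34\big(p-\tfrac23\big)^2,$$
and its reward is this quantity divided by $p$. It is always feasible, and its error is $O((p-2/3)^2)$. Accuracy $\sqrt\varepsilon$ in $p$ is now enough to certify error $O(\varepsilon)$.

The next lemma turns vanishing at one model into a bound at every model.

**Lemma 2.** *Let $f(\theta')=(1-\gamma)\mathbb E^\pi_{\theta'}\sum_t\gamma^t\phi(x_t,o_t)$, where $|\phi|\le1$.*

*(a) The function $f$ extends holomorphically to the complex arrays $\theta'$ with $\max_x\sum_o|\theta'_x(o)|<e^{1/(2H)}$. The extension is bounded by $5$ and is continuous in $\pi$, uniformly on this set.*

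*(b) If $f(\theta')=O(d(\theta,\theta')^p)$ as $\theta'\to\theta$, for an integer $p\ge1$, then every model $\theta'$ satisfies*
$$|f(\theta')|\le5\tanh^p\!\big(2\sqrt H\,d(\theta,\theta')\big).$$

Each coordinate of $F_\pi$ has the form required in Lemma 2.

### 3.2 Overview of Our Approach

If a policy has order $\kappa$, it suffices to locate the model to within $\varepsilon^{1/\kappa}$, which takes about $\varepsilon^{-2/\kappa}$ samples. For the converse, two hypotheses are not enough, since a policy with memory may be exact at both. We instead show that every policy fails on a constant fraction of a small grid of models.

To bound the order from above, we apply Lemma 2 at a distant model where no policy can meet the budget with equality. To bound it from below, we build policies that add an oscillation of any chosen frequency, as a function of the model, to a constraint value. Mixtures of these policies can cancel $e^{\Omega(\sqrt H)}$ orders of the Taylor expansion of the residual.

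## 4 Constructing Estimates

Let $\hat\theta_x$ be the empirical distribution of $n$ draws from $\theta_x$, and put
$$\mathrm{Rad}(n,\delta)=\sqrt{\frac{2|\mathcal O|\log(2|\mathcal X||\mathcal O|/\delta)}{n}} .$$

**Lemma 3.** *For every $x$, $\ \mathbb P\big(\angle(\hat\theta_x,\theta_x)>\mathrm{Rad}(n,\delta)\big)\le\delta/|\mathcal X|$.*

The order is unknown, so we try every candidate value $p$. For integers $p\ge0$ and $j\ge1$, let
$$R_{p,j}=\begin{cases}2^{-j}\varepsilon^{1/p},&p\ge1,\\2^{-j},&p=0,\end{cases}\qquad\qquad\delta_{p,j}=\frac{\delta}{(p+1)^2\,8^{j}} .$$
Let $n_{p,j}$ be the least $n$ with $\mathrm{Rad}(n,\delta_{p,j})\le R_{p,j}$. Then $\sum_{p,j}\delta_{p,j}\le\delta$, and only finitely many $n_{p,j}$ lie below any given bound.

## 5 Algorithm Design

### 5.1 The Instance-optimal Algorithm

For $\eta>0$, fix a finite set $\Pi_\eta$ of policies such that the reward and costs of any policy are within $\eta$ of those of some member, simultaneously in all models. Such a set is obtained by truncating the horizon and rounding the action probabilities.

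**Algorithm 1 (Certifying a policy on a confidence ball).**

1. **Input:** $\varepsilon$ and $\delta$.
2. **For** the indices $(p,j)$, in increasing order of $n_{p,j}$:
   - Sample until every pair has $n_{p,j}$ observations, and form $\hat\theta$.
   - If some $\pi\in\Pi_{2^{-j}\varepsilon}$ is feasible and $\varepsilon$-optimal in every model within distance $R_{p,j}$ of $\hat\theta$, stop and **output** $\pi$.

### 5.2 A Polynomial-time Algorithm

The second algorithm solves one LP during training. The returned policy then resolves a linear system at every step.

**Algorithm 2 (Resolving inside the policy).**

1. **Input:** a sample size $n$.
2. Draw $n$ samples at each pair and solve the empirical version of (1). Let $\mathcal I$ be the support of the solution, $\mathcal J$ its tight constraints, and $\hat A$ the empirical basis matrix. If $\hat A$ is not invertible, output any policy.
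3. **Output** the following policy. Start from $u_0=0\in\mathbb R^{\mathcal J}$. At step $t$:
   - Compute $q^t=\hat A^{-1}(\alpha_{\mathcal J}+2u_t;\,b)$.
   - If $q^t>0$, choose $a$ with probability proportional to $q^t_{s_t,a}$. Otherwise choose any $a$, with $(s_t,a)\in\mathcal I$ if possible.
   - Observe the costs and set $u_{t+1}=\gamma^{-1}\big(u_t-(1-\gamma)(c_{\mathcal J,t}-\alpha_{\mathcal J})\big)$.

Here $\alpha_{\mathcal J}+u_t$ is the remaining budget per unit of remaining discounted time. Ordinary resolving would aim at this value. The factor $2$ over-corrects, which makes $u_t$ revert to zero even though $\hat A$ is wrong.

## 6 Theoretical Analysis

### 6.1 Matching Sample Complexity Bounds

**Theorem 1.** *In every model, the probability that Algorithm 1 returns a policy that is infeasible or not $\varepsilon$-optimal is at most $\delta$. Let $\theta$ be regular, with order $\kappa$. Then $\kappa\ge1$, and the following hold.*

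*(a) Algorithm 1 satisfies $\mathbb E_\theta\tau=O(\varepsilon^{-2/\kappa}\log(1/\delta))$, where $2/\infty=0$.*

*(b) Suppose $\kappa<\infty$, and fix any neighborhood $U$ of $\theta$. For all small enough $\varepsilon$ and all $\delta$, every learner that is $(\varepsilon,\delta)$-correct on $U$ satisfies $\mathbb E_\theta\tau=\Omega(\varepsilon^{-2/\kappa}\log(1/\delta))$.*

*(c) If $\theta$ is degenerate, then $\kappa=1$.*

Call a policy *cost-blind* if its action probabilities do not depend on past costs. Stationary policies, Markov policies and their mixtures are all cost-blind.

**Theorem 2.** *Let $\theta$ be noisy with a binding constraint, and fix a neighborhood $U$ of $\theta$. For all small enough $\varepsilon$ and all $\delta$, every learner that returns cost-blind policies and is $(\varepsilon,\delta)$-correct on $U$ satisfies $\mathbb E_\theta\tau=\Omega(\varepsilon^{-2}\log(1/\delta))$.*

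### 6.2 The Size of the Order

If $\theta$ is non-degenerate and $\mathcal J=\emptyset$, one deterministic policy is optimal on a neighborhood, so $\kappa=\infty$. At all other regular instances the order is finite.

**Theorem 3.** *Let $\theta$ be non-degenerate with $\mathcal J\ne\emptyset$. Then $\kappa\le2e^{7\sqrt H}$. If $\theta$ is also noisy and $\gamma<1/2$, then $\kappa=1$.*

We now fix the model and let the horizon grow.

**Assumption 1.** The LP (1) at $\gamma=1$ is non-degenerate with gap $\Delta$, and $\mathcal J\ne\emptyset$.

Non-degeneracy holds for Lebesgue-almost every model that is strictly feasible at $\gamma=1$ (Remark 1 in Appendix B). No separate mixing assumption is needed.

**Theorem 4.** *Under Assumption 1 there is a number $\Gamma$, bounded by a universal polynomial in $|\mathcal X|$, $|\mathcal O|$ and $1/\Delta$, such that for every $H\ge\Gamma^2$ the discounted instance is non-degenerate and*
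$$e^{\sqrt H/\Gamma}\ \le\ \kappa\ \le\ 2e^{7\sqrt H}.$$
*The lower bound is witnessed by a policy that plays only pairs in $\mathcal I$.*

*Sketch of proof.* Write nearby models as $\theta+v$. The argument has two steps.

1. For a frequency $\xi$, a policy can watch its first $n$ steps and form a nearly unbiased estimate of $e^{\mathrm i\xi\cdot v}$ of modulus $e^{O(\|\xi\|_1^2/n)}$. It then spends more or less according to this estimate. Waiting costs a factor $\gamma^n$. With $n\approx\sqrt H\|\xi\|_1$, the policy adds to one constraint value a wave of amplitude about $e^{-w\|\xi\|_1}$, where $w=O(1/\sqrt H)$.
2. If no policy cancels the Taylor expansion up to degree $p$, some linear functional $\ell$ separates the achievable expansions from zero. The waves force the polynomial $\xi\mapsto\ell(e^{\mathrm i\xi\cdot v})$ to grow no faster than $e^{w\|\xi\|_1}$. A weighted polynomial inequality gives a contradiction when $w\log p$ is small. ∎

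The constant in Theorem 1(a) does not hide an exponential dependence on $H$.

**Corollary 1.** *Under Assumption 1 there is a number $\Gamma$, polynomially bounded as in Theorem 4, such that for $H\ge\Gamma^2$ Algorithm 1 satisfies*
$$\mathbb E_\theta\tau\le\Gamma H^{3/2}\,\varepsilon^{-2/\kappa}\log(1/\delta)\quad\text{for all }\varepsilon,$$
$$\mathbb E_\theta\tau\le\Gamma\log(1/\delta)\quad\text{for all }\varepsilon\ge\exp\big(-e^{\sqrt H/\Gamma}\big).$$

### 6.3 Guarantee for the Resolving Policy

**Theorem 5.** *Under Assumption 1 there is $\Gamma_0=\mathrm{poly}$ such that, if $H\ge\Gamma_0^2$ and $n\ge\Gamma_0\log(1/\delta)$, then with probability at least $1-\delta$ Algorithm 2 returns a policy with $\mathrm{err}(\hat\pi,\theta)\le e^{-H/\Gamma_0}$.*

The dependence on the number of constraints is polynomial here, and the proof applies directly to observations in $[0,1]$.

## 7 Extension to Online Learning

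Suppose now that there is no generative model. The learner plays $N$ episodes, choosing a policy $\pi_i$ before episode $i$. Each episode starts from $\mu$ and ends after each step with probability $1-\gamma$. Define
$$\mathrm{Reg}_N=\sum_{i=1}^N\mathrm{err}(\pi_i,\theta).$$
Every term is nonnegative. Thus $H\cdot\mathrm{Reg}_N$ bounds both the reward shortfall and the constraint violation, each summed over episodes without cancellation.

**Theorem 6.** *(a) There is a learner, which needs $N$ but no information about the model, such that $\mathbb E_\theta\,\mathrm{Reg}_N=O(\log N)$ under the hypotheses of Theorem 4.*

*(b) Let $\theta$ be noisy with a binding constraint. Every learner that plays cost-blind policies has $\mathbb E\,\mathrm{Reg}_N=\Omega(\sqrt N)$ in some model within distance $O(N^{-1/2})$ of $\theta$.*

## 8 Concluding Remarks

We have shown that the high-probability sample complexity of a regular CMDP is governed by one integer. This integer equals one at degenerate instances, and it generically grows like $e^{\Theta(\sqrt H)}$ when a constraint binds. Stationary policies suffice for planning, but they can be far from optimal for learning.

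Three questions remain. We do not know whether $H^{-1/2}\log\kappa$ converges. We do not know whether the exact rate can be attained in polynomial time, since Theorem 5 covers only accuracies above $e^{-H/\Gamma_0}$. Finally, our characterization omits instances that are degenerate and not noisy.

## Appendix A: Missing Proofs in Sections 3 and 4

### A.1 Proof of Lemma 1

Decreasing $\alpha_{\mathcal J}$ slightly in the basic system gives a strictly feasible point.

The basic solutions are obtained by applying $A^{-1}$ or its transpose to vectors with entries in $[0,1]$, and $\|A^{-1}\|_2\le1/\Delta$. An entrywise perturbation of size $\eta\le1/\mathrm{poly}$ therefore changes every number in Definition 1 by at most $\mathrm{poly}\cdot\eta$. This proves (a). Part (a) applies to $\theta'$ because $d$ dominates total variation.

Now work in the model $\theta'$. The first inequality in (b) holds because $q^*$ is feasible and optimal. For the second, note that
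$$A(q-q^*)_{\mathcal I}=\begin{bmatrix}V_{\mathcal J}(\pi)-\alpha_{\mathcal J}\\0\end{bmatrix}-\begin{bmatrix}C(\mathcal J,\mathcal I^c)\\B(:,\mathcal I^c)\end{bmatrix}q_{\mathcal I^c},$$
and that the right side has norm at most $\mathrm{poly}\cdot|F_\pi|$.

For the third, let $E=\mathrm{err}(\pi,\theta')$. By (2),
$$\sum_{x\notin\mathcal I}\mathrm{rc}_x\,q_x+\sum_{k\in\mathcal J}y_k\big(\alpha_k-V_k(\pi)+E\big)\le(1+\|y\|_1)E .$$
Every term on the left is nonnegative, and the coefficients $\mathrm{rc}_x$ and $y_k$ are at least $\Delta/2$. Hence $|F_\pi|\le\mathrm{poly}\cdot E$. ∎

### A.2 Proof of Lemma 2

(a) The expectation of $\phi(x_t,o_t)$ is the polynomial
$$\sum_{\text{histories}}\mu(s_0)\,\phi(x_t,o_t)\prod_{i=0}^t\pi(a_i\mid\text{past})\,\theta'_{x_i}(o_i).$$
On the stated set its modulus is at most $e^{(t+1)/(2H)}$. Since $\gamma\le e^{-1/H}$, the series for $f$ converges uniformly in $(\pi,\theta')$, and
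$$|f|\le\frac{H^{-1}e^{1/(2H)}}{1-e^{-1/(2H)}}\le5 .$$

(b) Let $d=d(\theta,\theta')>0$ and $\omega_x=\angle(\theta_x,\theta'_x)/d\le1$. Choose unit vectors $m_x\perp\sqrt{\theta_x}$ with
$$\sqrt{\theta'_x}=\cos(\omega_xd)\sqrt{\theta_x}+\sin(\omega_xd)\,m_x .$$
For $u\in\mathbb C$, let $\theta_x(u)$ be the entrywise square of $\cos(\omega_xu)\sqrt{\theta_x}+\sin(\omega_xu)\,m_x$. For $u\in[0,d]$, the array $\theta(u)$ is a model at distance $u$ from $\theta$. For complex $u$,
$$\sum_o|\theta_x(u)(o)|=|\cos\omega_xu|^2+|\sin\omega_xu|^2=\cosh(2\omega_x\operatorname{Im}u)\le e^{2(\operatorname{Im}u)^2}.$$
By (a), $u\mapsto f(\theta(u))$ is holomorphic and bounded by $5$ on the strip $|\operatorname{Im}u|<1/(2\sqrt H)$. It has a zero of order at least $p$ at $0$.

The map $u\mapsto\tanh(2\sqrt Hu)$ sends a narrower strip about the real axis conformally onto the unit disc. The Schwarz lemma, evaluated at $u=d$, gives the claim. ∎

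### A.3 Proof of Lemma 3

The binary relative entropy satisfies $\mathrm{kl}(a,a')\ge(\sqrt a-\sqrt{a'})^2$. By the Chernoff bound, each coordinate of $\sqrt{\hat\theta_x}-\sqrt{\theta_x}$ exceeds $t$ in absolute value with probability at most $2e^{-nt^2}$. Take a union bound over $\mathcal O$. Finally, the squared angle between two nonnegative unit vectors is at most twice their squared Euclidean distance. ∎

## Appendix B: Missing Proofs in Section 6.1

### B.1 Two Auxiliary Lemmas

**Lemma 4.** *Let $\zeta\in(0,1]$, $p\ge0$ and $2^{-j_0}\le\zeta/4$. Suppose that, throughout the ball of radius $2R_{p,j_0}$ about $\theta$, one policy has slack at least $\zeta$ in every constraint and another has error at most $\zeta\varepsilon/8$. Then Algorithm 1 has $\mathbb E_\theta\tau\le4|\mathcal X|\,n_{p,j_0}$.*

*Proof.* Mix the two policies, giving weight $\varepsilon/2$ to the first. Throughout the ball, the mixture has slack at least $\zeta\varepsilon/4$ and is $3\varepsilon/4$-optimal. For $j\ge j_0$, its approximant in $\Pi_{2^{-j}\varepsilon}$ is therefore feasible and $\varepsilon$-optimal there.

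Hence test $(p,j)$ succeeds whenever $d(\hat\theta,\theta)\le R_{p,j}$. By Lemma 3 it fails with probability at most $8^{-j}$. Since $n_{p,j_0+i}\le4^i(i+1)n_{p,j_0}$,
$$\mathbb E_\theta\tau\le|\mathcal X|\,n_{p,j_0}\Big(1+\sum_{i\ge1}8^{-i}4^i(i+1)\Big)=4|\mathcal X|\,n_{p,j_0}.\qquad∎$$

The next lemma is the usual change-of-measure argument (Kaufmann et al. 2016).

**Lemma 5.** *Let $\theta^1,\dots,\theta^M$ satisfy $\mathrm{KL}(\theta_x\|\theta^i_x)\le\eta$ for all $x$ and $i$. Suppose that a learner is $(\varepsilon,\delta)$-correct at each $\theta^i$, and that every policy it can return has error above $\varepsilon$ in at least a third of these models. Then $\mathbb E_\theta\tau\ge\log(1/\delta)/(20\eta)$.*

*Proof.* We may assume $\mathbb E_\theta\tau<\infty$. By averaging, some event $E_i=\{\tau<\infty,\ \mathrm{err}(\hat\pi,\theta^i)>\varepsilon\}$ has $\mathbb P_\theta(E_i)\ge1/3$, while $\mathbb P_{\theta^i}(E_i)\le\delta$. Apply the chain rule and data processing to the first $\min(\tau,n)$ queries, and let $n\to\infty$. This gives
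$$\eta\,\mathbb E_\theta\tau\ge\mathrm{kl}(1/3,\delta)\ge\tfrac13\log(1/\delta)-0.64\ge\tfrac1{20}\log(1/\delta).\qquad∎$$

### B.2 Proof of Theorem 1

With probability at least $1-\delta$, the true model lies in every ball used by Algorithm 1. This proves correctness.

A regular instance is strictly feasible. By continuity, one policy has slack at least some $\zeta>0$ on a neighborhood of $\theta$. Applying (2) to this policy shows that all optimal multipliers on the neighborhood satisfy $\|y\|_1\le1/\zeta$. Applying (2) again gives, uniformly in $\pi$ and in $\theta'$ near $\theta$,
$$|V^*(\theta')-V_r^{\theta'}(\pi)|=O\big(\mathrm{err}(\pi,\theta')\big).\tag{3}$$

By Lemma 2(a) and Cauchy's estimates, values are Lipschitz in the model, uniformly in $\pi$. An optimal policy of $\theta'$ thus violates the constraints of $\theta$ by $O(d(\theta,\theta'))$, and (2) yields $V^*(\theta')\le V^*(\theta)+O(d(\theta,\theta'))$. So an optimal policy of $\theta$ has error $O(d(\theta,\theta'))$ in $\theta'$, and $\kappa\ge1$.

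**Upper bound.** If $\kappa<\infty$, a policy of order $\kappa$ has error $O(2^{-j}\varepsilon)$ on the ball of radius $2R_{\kappa,j}$. Lemma 4 applies with $p=\kappa$ and some $j_0$ depending only on the instance. If $\kappa=\infty$, part (c) and Theorem 3 show that $\theta$ is non-degenerate with $\mathcal J=\emptyset$. Then one policy has zero error near $\theta$, and we use $p=0$. This proves (a).

For (b), it suffices to find, for every small $t>0$, finitely many models with these properties:

- they have distance $O(t)$ and divergence $O(t^2)$ from $\theta$;
- every policy has error $\Omega(t^\kappa)$ in at least a third of them.

Lemma 5, with $t$ a large constant times $\varepsilon^{1/\kappa}$, then gives the bound.

**Non-degenerate case.** For each $x$, choose an outcome $o_x$ of positive probability. Let $\theta(v)$ give probability $(\sqrt{\theta_x(o)}+v_{x,o})^2$ to each $o\ne o_x$, and the remaining mass to $o_x$. For small real $v$ this is a model at distance $O(|v|)$. Bounding relative entropy by $\chi^2$ gives $\mathrm{KL}(\theta_x\|\theta_x(v))=O(|v|^2)$. Conversely, every $\theta'$ equals $\theta(v)$ for some $v$ with $|v|\le d(\theta,\theta')$.

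Let $\Psi_\pi$ be the Taylor polynomial of degree $\kappa$ of $v\mapsto F_\pi(\theta(v))$. By Lemma 2(a) and Cauchy's estimates, its coefficients are continuous in $\pi$, and the remainder is $O(|v|^{\kappa+1})$ uniformly in $\pi$.

No $\Psi_\pi$ is zero, since Lemma 1 would then give order at least $\kappa+1$. By compactness, the largest coefficient of $\Psi_\pi$ in absolute value is $\Omega(1)$, uniformly in $\pi$. So for $t\le1$, some coordinate of $v\mapsto\Psi_\pi(tv)$ has a coefficient of size $\Omega(t^\kappa)$.

Let $\mathcal G$ be the grid of vectors with entries in $\{1,\dots,2\kappa\}$. By the Schwartz–Zippel lemma, a nonzero polynomial of degree at most $\kappa$ vanishes on at most half of $\mathcal G$. The $(|\mathcal G|/2)$-th largest of its absolute values on $\mathcal G$ is thus a positive, continuous and homogeneous function of its coefficients. It is therefore at least a constant times the largest of them.

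For small $t$ the Taylor remainder is negligible. By Lemma 1, every policy has error $\Omega(t^\kappa)$ in at least half of the models $\theta(tv)$, $v\in\mathcal G$.

**Degenerate case.** Here $\theta$ is noisy. We first show that either the optimal $q$ or the optimal $y$ is not unique.

Suppose both are unique, and let $\mathcal I$ and $\mathcal J$ be their supports. Since $\mu$ has full support, $\mathcal I$ contains a pair at every state. So $B(:,\mathcal I)$ contains the nonsingular matrix of a deterministic policy and has full row rank. Complementary slackness then determines $z$.

Every solvable LP has a strictly complementary optimal pair (Goldman and Tucker 1956). Hence all the numbers listed in Definition 1 are positive. A vector in the kernel of $A$ would give a second primal optimum, and a vector in the kernel of $A^\top$ would give a second dual optimum. So $A$ is square and nonsingular, contradicting degeneracy.

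Moving mass $t$ between two outcomes that differ in only one bit changes the mean of that bit by $t$. It preserves the joint law of the other coordinates. We call this a *shift*. By Definition 2, shifts of either sign exist, with distance $O(|t|)$ and divergence $O(t^2)$. Let $t>0$.

- If two optimal solutions $q,q'$ differ at $x$, let $\theta^{\pm t}$ shift the reward at $x$ by $\pm t$. Then
$$V^*(\theta^t)+V^*(\theta^{-t})-2V^*(\theta)\ge t\,|q_x-q'_x|.$$
- If two optimal multipliers $y,y'$ differ at $k$, let $\theta^{\pm t}$ shift cost $k$ at every pair by $\pm t$. This is equivalent to replacing $\alpha_k$ by $\alpha_k\mp t$. Weak duality gives
$$V^*(\theta^t)+V^*(\theta^{-t})-2V^*(\theta)\le-t\,|y_k-y'_k|.$$

By Lemma 2(a), the corresponding second difference of $V_r(\pi)$ is $O(t^2)$, uniformly in $\pi$. By (3), every policy has error $\Omega(t)$ in one of $\theta^{-t},\theta,\theta^t$. This proves (c) and completes (b). ∎

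**Remark 1.** For models of full support, the same argument works at $\gamma=1$, because every stationary policy is irreducible. At a strictly feasible degenerate model, $V^*$ thus has a kink along one of finitely many directions in which it is convex or concave. Each line in such a direction contains only countably many kinks. By Fubini's theorem, these models form a null set.

### B.3 Proof of Theorem 2

Let $y$ be an optimal multiplier with $y_k>0$, and let $\theta^t$ shift cost $k$ at every pair by $t>0$. For a cost-blind policy, $V_k^{\theta^t}(\pi)=V_k^\theta(\pi)+t$. Let $E$ be the larger of its errors in $\theta$ and $\theta^t$. Then $V^\theta_k(\pi)-\alpha_k\le E-t$, and (2) gives $E\ge y_kt-\|y\|_1E$. Thus
$$\max\{\mathrm{err}(\pi,\theta),\ \mathrm{err}(\pi,\theta^t)\}\ge\frac{y_k\,t}{1+\|y\|_1}.\tag{4}$$
Apply Lemma 5 to these two models, with $t$ a large constant times $\varepsilon$. ∎

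## Appendix C: Missing Proofs in Section 6.2

We use twice the inequality $\tanh u\le\exp(-2e^{-2u})$, valid for $u\ge0$.

### C.1 Proof of Theorem 3

Fix $k\in\mathcal J$ and a policy of order $p$. By Lemma 1, $V_k^{\theta'}(\pi)-\alpha_k=O(d(\theta,\theta')^p)$. Consider a model in which cost $k$ is identically $0$ or identically $1$, whichever is farther from $\alpha_k$. Lemma 2(b) at this model gives
$$\tfrac12\le5\tanh^p(3.2\sqrt H)\le5\exp\big(-2p\,e^{-6.4\sqrt H}\big).$$
Hence $p\le2e^{7\sqrt H}$.

Now let $\theta$ be noisy, and let $\theta^t$ shift cost $k$ at every pair. By the product rule, the derivative of $\mathbb E^\pi_{\theta^t}c_{k,n}$ at $t=0$ is a sum of $n+1$ terms, one for each step $i\le n$. Each term is an average of differences between two conditional expectations of $c_{k,n}$, so it is at least $-1$. The term $i=n$ equals $1$. Thus, for every policy,
$$\frac{d}{dt}V_k^{\theta^t}(\pi)\Big|_{t=0}\ge(1-\gamma)\sum_{n\ge0}\gamma^n(1-n)=\frac{1-2\gamma}{1-\gamma}.$$
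For $\gamma<1/2$ this is positive, so no policy has order $2$. ∎

### C.2 Stationary Policies under Assumption 1

By Lemma 1(a), for $H\ge\mathrm{poly}$ the discounted LP is non-degenerate, with the same basis and gap at least $\Delta/2$.

In this subsection, $A$ and $b$ refer to $\gamma=1$. For $u\in\mathbb R^{\mathcal J}$, let $q(u)=A^{-1}(\alpha_{\mathcal J}+u;\,b)$. Fix $g=1/\mathrm{poly}$ with $g\le\Delta/2$, such that for $|u|\le2g$ the entries of $q(u)$ and its slacks outside $\mathcal J$ are at least $\Delta/2$.

Let $\sigma_u$ be the stationary policy that chooses actions in proportion to $q(u)$. It is defined arbitrarily at states without mass; the next lemma implies that there are none. Let $Q_u$ be its transition matrix in $\theta$. For a matrix $Q$, define the linear map
$$\mathcal L_Q(\bar c,h)=\bar c\,\mathbf 1+h-Qh,$$
acting on scalars $\bar c$ and vectors $h$ with $h(s_\circ)=0$.

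**Lemma 6.** *For $|u|\le2g$, the chain $Q_u$ is irreducible, its expected hitting times are at most $8/\Delta^3$, and $\|\mathcal L_{Q_u}^{-1}\|_\infty\le16/\Delta^3$.*

*Proof.* The state marginal $\nu$ of $q=q(u)$ is stationary for $Q_u$. For any $h$, Jensen's inequality gives
$$\begin{aligned}\mathcal E(h):=\sum_s\nu(s)h(s)\,(h-Q_uh)(s)&=\frac12\sum_{(s,a)\in\mathcal I}q_{s,a}\sum_{s'}P(s'|s,a)\big(h(s)-h(s')\big)^2\\&\ge\frac\Delta4\sum_{(s,a)\in\mathcal I}\Big(h(s)-\sum_{s'}P(s'|s,a)h(s')\Big)^2 .\end{aligned}$$
The last sum is $\|A^\top m\|_2^2$, where $m$ has entries $h(s)-h(s_\circ)$ in the flow rows and zeros elsewhere. Therefore
$$\mathcal E(h)\ge\frac{\Delta^3}8(\max h-\min h)^2 .$$

The indicator of a closed set of states has $\mathcal E=0$, so the chain is irreducible. If $h$ is the expected hitting time of a given state, then $\min h=0$ and $\mathcal E(h)\le\max h$. Hence $\max h\le8/\Delta^3$.

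Finally, $\mathcal L_{Q_u}(\bar c,h)=c$ is solved by $\bar c=\nu^\top c$, with $h(s)$ the expected sum of $c-\bar c$ from $s$ until $s_\circ$ is reached. This gives the last bound. ∎

Suppose a stationary policy has transition matrix $Q$ and mean one-step costs $c$ in some model. If $\mathcal L_{\gamma Q}(\bar c,h)=c$, the Bellman equation shows that its normalized discounted cost from state $s$ is $\bar c+h(s)/H$. For $\sigma_u$ in the model $\theta$ at $\gamma=1$, the number $\bar c$ is the cost of $q(u)$. Lemma 6 and the Neumann series give the following perturbation bound.

**(P)** *Changing the entries of $(Q_u,c)$ by at most $\eta\le1/\mathrm{poly}$ keeps $\|\mathcal L^{-1}\|_\infty\le\mathrm{poly}$ and changes $(\bar c,h)$ by at most $\mathrm{poly}\cdot\eta$. This remains true when the perturbed entries lie in a commutative Banach algebra.*

In particular, for $H\ge\mathrm{poly}$, the policy $\sigma_{-g\mathbf 1}$ has slack at least $g/2$ in every model within distance $1/\mathrm{poly}$ of $\theta$.

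### C.3 A Weighted Polynomial Inequality

The logarithm in the next lemma is the Markov–Bernstein factor for the weight $e^{-|\xi|}$ (Nevai and Totik 1986). We prove the form that we need.

**Lemma 7.** *Let $w>0$, and let $\Psi$ be a complex polynomial of degree at most $p$, where $p\ge1$. If $|\Psi(\xi)|\le e^{w\|\xi\|_1}$ for all real vectors $\xi$, then for every multi-index $\beta$,*
$$|\partial^\beta\Psi(0)|\le\big(50\,w\log(p+2)\big)^{\|\beta\|_1}.$$

*Proof.* We may differentiate in one variable at a time, keeping the others real and fixed. After rescaling, it suffices to treat one variable with $w=1$.

On $[-p,p]$ we have $|\Psi|\le e^p$. The Bernstein–Walsh inequality states that a polynomial of degree at most $p$, bounded by $1$ on $[-1,1]$, is bounded by $(2|t|)^p$ for real $|t|\ge1$. So $|\Psi(t)|\le(2e|t|/p)^p$ for $|t|\ge p$. Together with the hypothesis for $|t|\le p$, this gives
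$$\log|\Psi(t)|\le3p\log(1+|t|/p)\qquad(t\in\mathbb R).$$

Let $X$ be a standard Cauchy variable, so that $\mathbb P(|X|>t)\le\min(1,1/t)$. The Poisson inequality for a half-plane states that
$$\log|\Psi(z)|\le\mathbb E\log\big|\Psi(\operatorname{Re}z+X\operatorname{Im}z)\big|.$$
Hence, for $|z|\le R$,
$$\log|\Psi(z)|\le3R+3\int_0^\infty\frac{pR}{p+Rt}\min(1,1/t)\,dt\le6R+3R\log(1+p/R).$$

For $j\ge1$, take $R=j/\Lambda$ with $\Lambda=10\log(p+2)\ge10$. Since $1+p/R\le(p+2)\Lambda$, the last bound is at most $j\,(0.9+3\log\Lambda/\Lambda)\le1.6j$. Cauchy's estimate gives
$$|\Psi^{(j)}(0)|\le j!\,(\Lambda/j)^je^{1.6j}\le(5\Lambda)^j.$$
The case $j=0$ is the hypothesis. ∎

### C.4 Policies that Generate Waves

In this subsection and the next, all policies play only pairs in $\mathcal I$. The last coordinate of $F_\pi$ is then zero, and we drop it.

Fix an outcome $o_\circ$. We now use linear coordinates $v=(v_{x,o})$, for $x\in\mathcal I$ and $o\ne o_\circ$:
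$$\theta_x(v)(o)=\theta_x(o)+v_{x,o},\qquad\theta_x(v)(o_\circ)=\theta_x(o_\circ)-\sum_{o\ne o_\circ}v_{x,o}.$$
By Lemma 2(a), each $F_\pi$ is a power series in $v$ near $0$. The real $v$ that define models contain open sets arbitrarily close to $0$. Identities between convergent series may therefore be checked on models.

For $\rho>0$, define
$$\Big\|\sum_\beta f_\beta v^\beta\Big\|=\sum_\beta|f_\beta|\,\rho^{\|\beta\|_1}.$$
The series of finite norm form a commutative Banach algebra. For a vector of series, we sum the norms of its coordinates.

Let $W_u^s(v)$ be the vector of discounted costs in $\mathcal J$ of $\sigma_u$ started from $s$, minus $\alpha_{\mathcal J}$. By (P),
$$\|W_u^s-u\|\le\mathrm{poly}\cdot(|\mathcal O|\rho+1/H),\tag{5}$$
provided that $|\mathcal O|\rho+1/H\le1/\mathrm{poly}$. With $\mathbf e_k$ the unit vectors of $\mathbb R^{\mathcal J}$, put
$$G_k=\tfrac12\big(W^{s_\circ}_{g\mathbf e_k}-W^{s_\circ}_{-g\mathbf e_k}\big),\qquad D_k=\tfrac12\big(W^{s_\circ}_{g\mathbf e_k}+W^{s_\circ}_{-g\mathbf e_k}\big)-W_0^{s_\circ}.$$
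Let $G$ be the matrix with columns $G_k$. Take $\rho=1/(|\mathcal O|\,\mathrm{poly})$ small enough and $H\ge\mathrm{poly}$. By (5), $G$ is close to $gI$, so it is invertible in the algebra, and
$$\|G^{-1}F_{\sigma_0}\|\le0.01,\qquad\|G^{-1}D_k\|\le0.01 .\tag{6}$$

**Lemma 8.** *There are $\rho=1/(|\mathcal O|\,\mathrm{poly})$ and $w=\mathrm{poly}/\sqrt H$ such that the following holds for $H\ge\mathrm{poly}$. For every $k\in\mathcal J$, real vector $\xi$ and phase $\varphi$, there are a policy $\pi$ and a number $M\ge e^{-2-w\|\xi\|_1}$ with*
$$\big\|G^{-1}F_\pi-M\cos(\xi\cdot v+\varphi)\,\mathbf e_k\big\|\le0.1 .$$

*Proof.* **Step 1: waiting times.** By Lemma 6 and Markov's inequality, from any state, $\sigma_0$ plays a given pair in $\mathcal I$ within $\lceil16/\Delta^3\rceil+1$ steps with probability at least $\Delta/4$. The same holds for reaching $s_\circ$.

These probabilities remain at least $\Delta/8$ in all models within total variation distance $1/\mathrm{poly}$ of $\theta$ at each pair. Call these models *close*. Thus there is $\eta=1/\mathrm{poly}$ such that each of these waiting times $T'$ satisfies $\mathbb Ee^{3\eta T'}\le2$, from every state and in every close model.

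Set
$$\lambda=\frac{\eta}{2|\mathcal I|},\qquad n=H+\sqrt H\,\|\xi\|_1 .$$
Draw independent Poisson variables $m_x$, $x\in\mathcal I$, of mean $\lambda n$. Run $\sigma_0$ until the first time $T$ at which every $x\in\mathcal I$ has been played at least $m_x$ times and the state is $s_\circ$. Then $T$ is at most a sum of $1+\sum_xm_x$ successive waiting times. In every close model, it follows that $\mathbb Ee^{3\eta T}\le2e^{|\mathcal I|\lambda n}=2e^{\eta n/2}$. Hence
$$\mathbb E\big[e^{2\eta T}\mathbf 1\{T>n\}\big]\le2e^{-\eta n/2}\le0.01\tag{7}$$
for $H\ge\mathrm{poly}$.

**Step 2: the estimator.** Put $\xi_{x,o_\circ}=0$, and let $O_{x,l}$ be the outcome at the $l$-th play of $x$. These outcomes are independent, with laws $\theta_x(v)$. Define
$$Z=\exp\Big(\mathrm i\varphi-\mathrm i\sum_{x,o}\xi_{x,o}\theta_x(o)\Big)\prod_{x\in\mathcal I}\prod_{l=1}^{m_x}\Big(1+\frac{\mathrm i\,\xi_{x,O_{x,l}}}{\lambda n}\Big),$$
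which is known at time $T$. The generating function of the Poisson law gives $\mathbb E_{\theta(v)}Z=e^{\mathrm i(\xi\cdot v+\varphi)}$.

The product has at most $T$ factors, so
$$|Z|\le\exp\Big(\frac{T\,\|\xi\|_1^2}{2\lambda^2n^2}\Big).$$
Since $\|\xi\|_1/n\le1/\sqrt H$, we have $|Z|\le e^{\eta T}$ for $H\ge\mathrm{poly}$. On the event $\{T\le n\}$ we also have
$$|Z|\le\bar Z:=\exp\Big(\frac{\|\xi\|_1}{2\lambda^2\sqrt H}\Big).$$

**Step 3: the policy.** The policy follows $\sigma_0$, with one exception. If $T\le n$, then with probability $\gamma^{n-T}$ it switches permanently at time $T$. When it switches, it moves to $\sigma_{\pm g\mathbf e_k}$ with probabilities $\frac12(1\pm\operatorname{Re}Z/\bar Z)$.

A switch at time $T$ is discounted by $\gamma^T$, so
$$F_\pi=F_{\sigma_0}+\gamma^n\,\mathbb E_{\theta(v)}\Big[\mathbf 1\{T\le n\}\Big(D_k+\frac{\operatorname{Re}Z}{\bar Z}\,G_k\Big)\Big].$$
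Put $M=\gamma^n/\bar Z\le1$. For $H\ge2$ we have $\gamma\ge e^{-2/H}$, so $M\ge e^{-2-w\|\xi\|_1}$ with $w=(2+1/(2\lambda^2))/\sqrt H$.

Let $\mathcal R_0=\mathbb P_{\theta(v)}(T>n)$ and $\mathcal R_1=\mathbb E_{\theta(v)}[\operatorname{Re}Z\,\mathbf 1\{T>n\}]$. Then
$$G^{-1}F_\pi-M\cos(\xi\cdot v+\varphi)\,\mathbf e_k=G^{-1}F_{\sigma_0}+\gamma^n(1-\mathcal R_0)\,G^{-1}D_k-M\mathcal R_1\mathbf e_k .\tag{8}$$

**Step 4: the remainders.** For each $x\in\mathcal I$,
$$\sum_o\|\theta_x(v)(o)\|=1+2(|\mathcal O|-1)\rho=:\Lambda .$$
For $\rho=1/(|\mathcal O|\,\mathrm{poly})$ small enough, $\Lambda\le e^\eta$, and $\tilde\theta_x(o)=\|\theta_x(v)(o)\|/\Lambda$ defines a close model.

Write $\mathcal R_0$ and $\mathcal R_1$ as sums over the values of $(m_x)$ and over all histories stopped at $T>n$. In each term, the only dependence on $v$ is the product $\prod_{t<T}\theta_{x_t}(v)(o_t)$. Its norm is at most $\Lambda^T\prod_{t<T}\tilde\theta_{x_t}(o_t)$. By (7), both sums converge in the algebra, and
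$$\max\{\|\mathcal R_0\|,\|\mathcal R_1\|\}\le\mathbb E_{\tilde\theta}\big[\Lambda^Te^{\eta T}\mathbf 1\{T>n\}\big]\le0.01 .$$
Together with (6), this bounds the norm of (8) by $0.1$. ∎

### C.5 Proof of Theorem 4

The upper bound is Theorem 3. For the lower bound, let $p\ge1$ be an integer with
$$50\,w\log(p+2)\le\rho .\tag{9}$$
The Taylor polynomials of degree $p$ of $G^{-1}F_\pi$, over all policies supported on $\mathcal I$, lie in a finite-dimensional real space. They form a convex set, because policies can be mixed. We claim that this set contains $0$.

Suppose not. Then some nonzero real linear functional $\ell=(\ell_k)_{k\in\mathcal J}$ is nonnegative on it. Extend $\ell$ to complex power series, ignoring terms of degree above $p$. Scale it so that
$$\max_{k,\beta}\ |\ell_k(v^\beta)|\,\rho^{-\|\beta\|_1}=1 .\tag{10}$$
Then $|\ell(f)|\le\|f\|$ for every $f$. Define
$$\Psi_k(\xi)=\ell_k(e^{\mathrm i\xi\cdot v}).$$
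This is a polynomial of degree at most $p$, and $|\partial^\beta\Psi_k(0)|=|\ell_k(v^\beta)|$.

Fix $k$ and a real $\xi$. Choose $\varphi$ with $\ell_k(\cos(\xi\cdot v+\varphi))=-|\Psi_k(\xi)|$. For the policy of Lemma 8,
$$0\le\ell(G^{-1}F_\pi)\le-M\,|\Psi_k(\xi)|+0.1 .$$
Hence $|\Psi_k(\xi)|\le0.1\,e^{2+w\|\xi\|_1}\le\frac34e^{w\|\xi\|_1}$ for all real $\xi$. Lemma 7 and (9) now give $|\ell_k(v^\beta)|\le\frac34\rho^{\|\beta\|_1}$ for all $k$ and $\beta$. This contradicts (10) and proves the claim.

So some policy supported on $\mathcal I$ has $F_\pi=O(|v|^{p+1})$. Since $|v|\le d(\theta,\theta')$, Lemma 1 gives $\kappa\ge p+1$.

Finally, $\rho/(50w)\ge2\sqrt H/\Gamma$ for some $\Gamma=|\mathcal O|\,\mathrm{poly}$. We take $\Gamma$ large enough that $H\ge\Gamma^2$ implies all earlier conditions on $H$. The largest $p$ allowed by (9) then satisfies
$$p+1\ge e^{2\sqrt H/\Gamma}-2\ge e^{\sqrt H/\Gamma}.\qquad∎$$

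### C.6 Proof of Corollary 1

We apply Lemma 4 with $\zeta=g/2$, using $\sigma_{-g\mathbf 1}$ as the policy with slack. By Lemmas 1 and 2(b), a policy of order $\kappa$ has error at most $5L\tanh^\kappa(4\sqrt HR)$ on the ball of radius $2R\le1/\mathrm{poly}$.

For the first bound, take $p=\kappa$ and $2^{j_0}=\mathrm{poly}\cdot\sqrt H$, large enough that $4\sqrt H\,2^{-j_0}\le\zeta/(40L)$. Since $\tanh u\le u$, the error is at most $\zeta\varepsilon/8$. Theorem 3 gives $\log(\kappa+1)\le9\sqrt H$. Therefore $4|\mathcal X|\,n_{\kappa,j_0}$ has the stated size.

For the second bound, let $\Gamma$ be as in Theorem 4 and put $\varepsilon_H=\exp(-e^{\sqrt H/(2\Gamma)})$. Take $p=0$, with $R_{0,j_0}$ a sufficiently small inverse polynomial not exceeding $1/(16\Gamma)$. The error is at most
$$5L\exp\big(-2\kappa\,e^{-\sqrt H/(2\Gamma)}\big)\le5L\,\varepsilon_H^2 .$$
Once $H$ exceeds a polynomial, this is at most $\zeta\varepsilon/8$ for all $\varepsilon\ge\varepsilon_H$. Enlarging $\Gamma$ completes the proof. ∎

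## Appendix D: Proof of Theorem 5

We use the Poisson-equation method for stochastic approximation (Benveniste et al. 1990).

By Hoeffding's inequality, with probability at least $1-\delta$ the empirical LP data are entrywise within any prescribed $1/\mathrm{poly}$ of the truth. Fix such training data. By Lemma 1(a), Algorithm 2 finds the basis $(\mathcal I,\mathcal J)$.

For $|u|\le g$, the vector $\hat A^{-1}(\alpha_{\mathcal J}+2u;b)$ is within any prescribed $1/\mathrm{poly}$ of $q(2u)$, so it is positive. The stationary policy it defines is therefore close to $\sigma_{2u}$ and is $\mathrm{poly}$-Lipschitz in $u$. Let $(\bar c(u),h_u)$ solve $\mathcal L_Q(\bar c,h)=c$ for this policy in the true model, with one coordinate for each $k\in\mathcal J$. By (P),
$$\bar c(u)=\alpha_{\mathcal J}+2u+\chi(u),\qquad|\chi(u)|\le g/4,$$
and $h_u$ is bounded by $\mathrm{poly}$ and is $\mathrm{poly}$-Lipschitz in $u$.

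Let $T=\min\{t:|u_t|>g\}$ and $\lambda=(1-\gamma)/\gamma\le2/H$. The update is $u_{t+1}=(1+\lambda)u_t-\lambda(c_{\mathcal J,t}-\alpha_{\mathcal J})$. For $t<T$, this gives $|u_{t+1}-u_t|\le2\lambda$ and
$$u_{t+1}=(1-\lambda)u_t-\lambda\big(\chi(u_t)+M_t+h_{u_t}(s_t)-h_{u_t}(s_{t+1})\big).$$
Here $M_t=c_{\mathcal J,t}-\bar c(u_t)+h_{u_t}(s_{t+1})-h_{u_t}(s_t)$ is a martingale difference bounded by $\mathrm{poly}$. Set $M_t=0$ for $t\ge T$.

For $t\le T$, unroll the recursion with weights $\omega_i=\lambda(1-\lambda)^{t-1-i}$, $i<t$. These weights are increasing, are at most $\lambda$, and sum to at most $1$. The terms $\chi$ contribute at most $g/4$. Summation by parts bounds the contribution of the terms $h$ by
$$3\lambda\sup_u|h_u|+2\lambda\,\mathrm{Lip}(h),$$
which is at most $g/4$ for $H\ge\mathrm{poly}$.

So $T=t$ requires $|\sum_{i<t}\omega_iM_i|>g/2$. Since $\sum_i\omega_i^2\le\lambda$, Azuma's inequality gives
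$$\mathbb P(T=t)\le2K\,e^{-H/\mathrm{poly}}\qquad\text{for every }t.$$

By construction,
$$(1-\gamma)\sum_{i<t}\gamma^i(c_{\mathcal J,i}-\alpha_{\mathcal J})=-\gamma^tu_t .$$
The infinite sum is therefore zero if $T=\infty$. Otherwise its norm is at most $\gamma^T(|u_T|+1)\le3\gamma^T$.

Every state has a pair in $\mathcal I$, so the policy plays only such pairs. Hence $|F_{\hat\pi}(\theta)|\le6KH\,e^{-H/\mathrm{poly}}$. Lemma 1 gives the theorem for a large enough $\Gamma_0$. ∎

## Appendix E: Proof of Theorem 6

**(a)** The learner keeps the first outcome observed at each pair in each episode. The outcomes kept at $x$ are independent draws from $\theta_x$. Let $n_x$ be their current number. Put $R(n)=\mathrm{Rad}(n,N^{-2})$, with $R(0)=\infty$.

Before episode $i$, let $\mathcal C_i$ be the set of models $\theta'$ with $\angle(\theta'_x,\hat\theta_x)\le R(n_x)$ for all $x$. The learner finds a policy in $\Pi_{1/N}$ that minimizes the supremum of the error over $\mathcal C_i$. Call this minimum $E_i$. With probability $E_i$ it plays uniformly random actions for the whole episode, and otherwise it plays the minimizer.

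By Lemma 3, with probability at least $1-1/N$ we have $\theta\in\mathcal C_i$ for all $i$. The complementary event contributes at most $1$ to the expected regret. When $\theta\in\mathcal C_i$, we have $\mathrm{err}(\pi_i,\theta)\le2E_i$. We may assume that $N$ is large. Let $n_0$ be an integer equal to a large constant times $\log N$, up to rounding, and split the episodes into two types.

*Episodes in which some $n_x<n_0$.* By Lemma 6, the uniform policy visits each pair with probability $\Omega(1)$. Such an episode therefore increases a count below $n_0$ with conditional probability $\Omega(E_i)$. There are at most $|\mathcal X|n_0$ such increases. So the expected sum of $E_i$ over these episodes is $O(\log N)$.

*Episodes in which all $n_x\ge n_0$ and $\theta\in\mathcal C_i$.* Now $\mathcal C_i$ lies in the ball of Lemma 1. Theorem 4 provides a policy of order at least $3$ whose residual depends only on the pairs in $\mathcal I$. Hence
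$$E_i\le\frac1N+O\Big(\sum_{x\in\mathcal I}R(n_x)^3\Big).$$
By the choice of $n_0$, this is small enough that Lemma 1 gives $q_x\ge q^*_x/2$ for every $x\in\mathcal I$, where $q$ is the occupancy measure of $\pi_i$.

The expected number of visits to $x$ in the episode is $Hq_x$. Given at least one visit, it is at most $H$. So $n_x$ increases with probability at least $q_x^*/2$. The expected sum of $E_i$ over these episodes is thus at most
$$1+O\Big(\sum_{n\ge n_0}\Big(\frac{\log N}{n}\Big)^{3/2}\Big)=O(\log N).$$

**(b)** Use the models $\theta$ and $\theta^t$ of (4). The expected number of steps in $N$ episodes is $HN$. The relative entropy between the two laws of the interaction is therefore $O(Nt^2)$.

Take $t$ to be a small constant times $N^{-1/2}$. By Pinsker's inequality, the two laws can be coupled to agree with probability at least $1/2$. When they agree, (4) shows that the two regrets sum to $\Omega(Nt)$. Hence one of the two expected regrets is $\Omega(\sqrt N)$. ∎
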